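# A SHORT PROOF OF A CORRECTED AVERAGING THEOREM FOR STOCHASTIC APPROXIMATION WITH ESTIMATED DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hashemi and Pasupathy (2012) state that the averaged iterates of stochastic approximation (SA) remain strongly consistent and asymptotically efficient when each step is multiplied by an estimated inverse Jacobian. We show that their theorem is false as printed, and give a short proof of it after two amendments. The regularity condition on the matrix gains is required almost surely rather than in probability, and, for asymptotic normality, the noise is required to satisfy Lindeberg's condition. Examples show that neither amendment can be dropped. Every other hypothesis is kept or weakened. The proof measures the squared error in units of the realized, random step size. One induction then bounds the normalized error, and one telescoping sum gives the limit law.

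## 1 INTRODUCTION

This paper concerns stochastic approximation (SA), the method of Robbins and Monro (1951) for locating a zero $z^*$ of a function $h:\mathbb R^q\to\mathbb R^q$ that is observed with noise. With derivative estimation, the iteration reads

$$Z_n=Z_{n-1}-\gamma_n\bar H_n^{-1}\tilde h_n,\qquad n=1,2,\ldots, \tag{1}$$

where $\tilde h_n$ is a noisy observation of $h(Z_{n-1})$, $\{\gamma_n\}$ is a deterministic positive sequence, and $\bar H_n$ estimates the Jacobian.

Two refinements of SA meet here. One is averaging the iterates (Ruppert 1988; Polyak and Juditsky 1992), and the other is estimating the Jacobian online (Spall 2000). The main result of Hashemi and Pasupathy (2012), their Theorem 2, asserts that the two are compatible: the average of the iterates in (1) converges almost surely and is asymptotically normal with the optimal covariance. We refer to that paper as HP.

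The proofs we know for such results first compare the error of $Z_n$ with the deterministic sequence $\gamma_n$, and then sum by parts. HP unroll a recursion to bound the mean squared error, treat linear and nonlinear $h$ separately, and use a strong law for consistency. Their argument adds up terms that are small only in probability, and invokes a central limit theorem without a tail condition on the noise. Boyer and Godichon-Baggioni (2020) establish in turn almost sure convergence, an almost sure rate under higher moments, and the limit law, for strongly consistent Hessian estimates. The closest recent work is An and Huo (2026). They combine an exact summation by parts with a mean squared error bound, derived for predictable gains with deterministic spectral bounds. The last two papers treat convex minimization with power-law $\gamma_n$ and allow rougher matrix gains than HP, so their results neither contain nor follow from ours.

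We ask two questions.

Q.1 Under what conditions is the theorem of HP true?

Q.2 How little must be known about $Z_n$ in order to prove it?

For Q.2, it is enough that

$$X_n=\frac{\|Z_n-z^*\|^2}{\|\gamma_n\bar H_n^{-1}\|}$$

has bounded expectation on events of probability close to one. The random denominator is what shortens the proof. It makes the recursion for this expectation a convex combination with a constant, so boundedness is immediate. It also allows every remainder to be bounded, path by path, by a multiple of $1+X_n$. We therefore need no preliminary convergence theorem for $Z_n$, no unrolled products, no smoothness of the sequence $\gamma_n$, and no consistency of $\bar H_n$. Linear and nonlinear $h$ are handled together. The only probabilistic limit theorem used in the proof is the martingale central limit theorem.

For Q.1, the printed statement is false, so no proof of it exists. We prove it with HP's gain condition holding almost surely and, for normality, with Lindeberg's condition added.

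The other tools are not new. Summation by parts is the standard device in averaging (see Mokkadem and Pelletier 2011, HP, and Lemma 3.1 of An and Huo 2026). Truncation to good events is also standard (Duflo 1997), and recursive bounds on second moments go back to Chung (1954). We have not seen the normalization by the realized gain used for this purpose.

Section 2.1 lists the assumptions, and Sections 2.2 and 2.3 contain the whole proof. Section 2.4 gives the counterexamples, and Section 3 concludes.

## 2 MAIN RESULTS

We study the recursion

$$Z_n=Z_{n-1}-\Lambda_n\tilde h_n,\qquad Y_n=\Big(1-\frac1{n+1}\Big)Y_{n-1}+\frac1{n+1}Z_n, \tag{2}$$

where $\Lambda_n=\gamma_n\bar H_n^{-1}$ and $\tilde h_n=h(Z_{n-1})+\varepsilon_n$. The variables $Z_n$, $\bar H_n$ and $\varepsilon_n$ are adapted to a filtration $\{\mathscr F_n\}$. The estimate $\bar H_n$ may, but need not, depend on the current noise $\varepsilon_n$.

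### 2.1 Assumptions and Notation

Norms are Euclidean for vectors and operator norms for matrices. We write $E[V;B]=E[V\mathbf 1_B]$ and

$$\Delta_n=Z_n-z^*,\qquad \lambda_n=\|\Lambda_n\|,\qquad X_n=\|\Delta_n\|^2/\lambda_n .$$

The constants $\rho,\rho_1,\rho_2$ are positive, and the numbering of C.1–C.6 follows HP.

**C.1** For an invertible matrix $H$ and some $\eta>1$, $h(z)=H(z-z^*)+O(\|z-z^*\|^\eta)$ near $z^*$.

**C.2** $\|h(z)\|^2\le\rho_1(1+\|z-z^*\|^2)$ for all $z$.

**C.3** Each $\bar H_n$ is invertible, and $E\|\bar H_n^{-1}\|^2\le\rho$.

**C.4** $\Delta_n^T\bar H_n^{-1}h(Z_n)\ge\rho_2\|\Delta_n\|^2$ almost surely, for all $n\ge1$.

**C.5** (a) For some $\alpha\in(1/2,1)$, $n(I-\Lambda_n^{-1}\Lambda_{n+1})\to\alpha I$ almost surely.
(b) $\gamma_n\to0$, $n\gamma_n\to\infty$, and $\sum_n n^{-1/2}\gamma_n^{\eta/2}<\infty$.

**C.6** The $\varepsilon_n$ are square integrable, $E[\varepsilon_{n+1}\mid\mathscr F_n]=0$, and $E[\varepsilon_{n+1}\varepsilon_{n+1}^T\mid\mathscr F_n]\to\Gamma$ almost surely, for a non-random matrix $\Gamma$.

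**C.7** For every $t>0$, $n^{-1}\sum_{k\le n}E\big[\|\varepsilon_k\|^2\mathbf 1\{\|\varepsilon_k\|>t\sqrt n\}\mid\mathscr F_{k-1}\big]\to0$ in probability.

The two amendments are C.7, which HP omit, and the mode of convergence in C.5(a), which HP take to be in probability. Polyak and Juditsky (1992) do impose a condition of the type C.7.

The remaining assumptions follow from those of HP. They state C.2 and C.4 for the noisy observation, and our versions follow by Jensen's inequality and by conditioning on $\mathscr F_n$, respectively. We also drop their Hurwitz condition, the consistency of $\bar H_n$, and the logarithms in C.5(b).

Assumption C.5(a) says that, almost surely,

$$\Lambda_{n+1}=\Lambda_n\big[(1-\tfrac\alpha n)I+o(\tfrac1n)\big],\qquad \Lambda_{n+1}^{-1}=\big[(1+\tfrac\alpha n)I+o(\tfrac1n)\big]\Lambda_n^{-1}.$$

Taking norms gives $\lambda_{n+1}/\lambda_n=1-(\alpha+o(1))/n$, and similarly for the inverses. Hence, almost surely, $\lambda_n$ is eventually decreasing and

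$$\begin{aligned}
\lambda_n&=n^{-\alpha+o(1)}, &\qquad \|\Lambda_{n+1}-\Lambda_n\|&=O(\lambda_n/n),\\
\|\Lambda_n^{-1}\|&=n^{\alpha+o(1)}, & \|\Lambda_{n+1}^{-1}-\Lambda_n^{-1}\|&\le n^{\alpha-1+o(1)}.
\end{aligned}\tag{3}$$

### 2.2 Behavior of the Fast Timescale Iterates

The following bound is all that we need to know about $Z_n$.

**Theorem 1** Under C.2–C.6 there are events $\Omega_K$, with $P(\Omega_K)\to1$ as $K\to\infty$, such that $\sup_nE[X_n;\Omega_K]<\infty$ for every $K$.

*Proof.* Fix $K$, and let $B_n\in\mathscr F_n$ be the event that

- $X_1\le K$;
- $k\lambda_k^2\le K$ and $E[\|\varepsilon_{k+1}\|^2\mid\mathscr F_k]\le K$ for all $k\le n$;
- $k\|\Lambda_{k+1}-\Lambda_k\|\le K\min(\lambda_k,\lambda_{k+1})$ for all $k<n$.

Put $\Omega_K=\bigcap_nB_n$. By (3), C.6 and $\alpha>1/2$, almost every path lies in $\Omega_K$ for all large $K$. It therefore suffices to bound $u_n=E[X_n;B_n]$. Below, $C$ denotes deterministic constants that may depend on $K$ but not on $n$.

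Write $\tilde h=\tilde h_{n+1}$ and $\Delta_{n+1}=(\Delta_n-\Lambda_n\tilde h)+(\Lambda_n-\Lambda_{n+1})\tilde h$. On $B_{n+1}$ the second term has norm at most $K\lambda_n\|\tilde h\|/n$, and $\lambda_n\le(1+K/n)\lambda_{n+1}$. Since $\|a+b\|^2\le(1+1/n)(\|a\|^2+n\|b\|^2)$, we get

$$X_{n+1}\mathbf 1_{B_{n+1}}\le\Big(1+\frac Cn\Big)\,\frac{\|\Delta_n-\Lambda_n\tilde h\|^2+K^2\lambda_n^2\|\tilde h\|^2}{\lambda_n}\,\mathbf 1_{B_n}.$$

On $B_n$, assumptions C.2 and C.6 give $E[\|\tilde h\|^2\mid\mathscr F_n]\le C(1+\|\Delta_n\|^2)$. Expanding the square and using C.4, we find that on $B_n$ the conditional expectation of the fraction given $\mathscr F_n$ is at most

$$(1-2\rho_2\gamma_n+C\lambda_n^2)X_n+C\lambda_n .$$

Now $\lambda_n^2\le K/n$ on $B_n$, and $E\lambda_n\le\sqrt\rho\,\gamma_n$ by C.3. Therefore

$$u_{n+1}\le(1+C/n)\big[(1-2\rho_2\gamma_n+C/n)\,u_n+C\gamma_n\big].$$

As $u_1\le K$, every $u_n$ is finite. Since $1/n=o(\gamma_n)$ and $\gamma_n\to0$, for all large $n$ we have

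$$u_{n+1}\le(1-\rho_2\gamma_n)u_n+C\gamma_n\le\max(u_n,\,C/\rho_2).$$

Hence $\{u_n\}$ is bounded. ∎

### 2.3 Weak Convergence of the Slow Timescale Iterates

We use the martingale central limit theorem in the following form: C.6 and C.7 imply

$$n^{-1/2}\sum_{k\le n}\varepsilon_k\xrightarrow{D}N(0,\Gamma). \tag{4}$$

This is Corollary 3.1 of Hall and Heyde (1980), applied to each linear functional of the noise.

**Theorem 2** Under C.1–C.6,

$$(n+1)(Y_n-z^*)=-H^{-1}\sum_{k=1}^{n+1}\varepsilon_k+o_p(\sqrt n). \tag{5}$$

Moreover:

(i) $\sqrt n\,(Y_n-z^*)\xrightarrow{D}N(0,H^{-1}\Gamma[H^{-1}]^T)$ if and only if (4) holds, and in particular whenever C.7 holds;

(ii) $Y_n\to z^*$ almost surely.

*Proof of (5) and (i).* Let $p=\min(\eta,2)$ and $r_k=h(Z_k)-H\Delta_k$. Then $\|r_k\|\le C\|\Delta_k\|^p$, by C.1 near $z^*$ and by C.2 away from it. Also,

$$\lambda_k^{p/2}=o(k^{-1/2})\quad\text{almost surely.} \tag{6}$$

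For $p=2$ this follows from (3). For $p=\eta<2$, assumptions C.3 and C.5(b) show that $\sum_k k^{-1/2}\lambda_k^{p/2}$ has finite mean, so it converges almost surely. Its terms eventually decrease, so they are $o(1/k)$, which is (6).

Put $U_k=\Lambda_k^{-1}\Delta_k$ and $e_k=(\Lambda_{k+1}^{-1}-\Lambda_k^{-1})\Delta_k-r_k$. Multiplying the recursion for $Z_{k+1}$ by $\Lambda_{k+1}^{-1}$ gives $H\Delta_k+\varepsilon_{k+1}=U_k-U_{k+1}+e_k$. Hence

$$S_n:=\sum_{k=1}^n(H\Delta_k+\varepsilon_{k+1})=U_1-U_{n+1}+\sum_{k=1}^ne_k .$$

For $0\le s\le2$ we have $\|\Delta_k\|^s\le\lambda_k^{s/2}(1+X_k)$. So (3) yields

$$\|U_k\|\le k^{\alpha/2+o(1)}(1+X_k),\qquad \|e_k\|\le\big(k^{\alpha/2-1+o(1)}+C\lambda_k^{p/2}\big)(1+X_k).$$

By $\alpha<1$ and (6), there are random variables $\delta_k\to0$ almost surely such that

$$\|U_k\|\le\delta_k\,k^{1/2}(1+X_k),\qquad\|e_k\|\le\delta_k\,k^{-1/2}(1+X_k).$$

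Thus, for $m\le n$,

$$\frac{\|S_n\|}{\sqrt n}\le\frac{\|U_1\|+\sum_{k<m}\|e_k\|}{\sqrt n}+2\Big(\sup_{k\ge m}\delta_k\Big)\Big[1+X_{n+1}+\frac1{\sqrt n}\sum_{k=1}^n\frac{1+X_k}{\sqrt k}\Big].$$

By Theorem 1, the bracket has bounded expectation on each $\Omega_K$, so it is bounded in probability. Letting $n\to\infty$ and then $m\to\infty$ shows that $S_n=o_p(\sqrt n)$. Since

$$(n+1)(Y_n-z^*)=Y_0-z^*+\sum_{k=1}^n\Delta_k, \tag{7}$$

this proves (5). Part (i) follows by Slutsky's theorem.

*Proof of (ii).* By (3), $\|\Delta_k\|/k\le O(k^{-5/4})(1+X_k)$ almost surely. By Theorem 1, the series $\sum_kk^{-5/4}(1+X_k)$ has finite expectation on each $\Omega_K$. So $\sum_k\|\Delta_k\|/k<\infty$ almost surely, and Kronecker's lemma applied to (7) finishes the proof. ∎

### 2.4 Why the Two Amendments Are Needed

This section plays no part in the proof above. In both examples $q=1$, $h(z)=z$, $Z_0=Y_0=0$, $\gamma_n=n^{-3/4}$, $\eta=2$ and $\Gamma=1$. The printed theorem would then give $\sqrt n\,Y_n\xrightarrow{D}N(0,1)$ and $Y_n\to0$ almost surely.

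**Example 1 (C.7 cannot be dropped).** Take $\bar H_n=1$. If $Z_n\ne0$, let $s_n=\operatorname{sign}Z_n$ and $b_n=\min\{|Z_n|/2,\,1/(n+1)\}$. Otherwise let $s_n=1$ and $b_n=1/(n+1)$. Given $\mathscr F_n$, let

$$s_n\varepsilon_{n+1}=\begin{cases}-b_n&\text{with probability }1/(1+b_n^2),\\ 1/b_n&\text{with probability }b_n^2/(1+b_n^2).\end{cases}$$

The noise has conditional mean $0$ and conditional variance $1$, and $Z_n\tilde h_{n+1}\ge Z_n^2/2$. All the hypotheses of HP hold, including their noisy form of C.4, and so do C.1–C.6.

By the Borel–Cantelli lemma, almost surely $|\varepsilon_n|\le1/n$ for all large $n$. Then (5) gives $\sqrt n\,Y_n\to0$ in probability. This refutes the printed theorem.

**Example 2 (convergence in probability in C.5(a) is not enough).** Let $\xi_n$ be independent, equal to each of $\pm n^{1/6}$ with probability $n^{-1/3}/2$, and zero otherwise. Put $\bar H_n^{-1}=A_n=1+\max(\xi_n,0)$. Then

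$$a_n:=EA_n=1+\tfrac12n^{-1/6},\qquad EA_n^2=\tfrac32+n^{-1/6}.$$

Since $P(A_n=A_{n+1}=1)\to1$, the estimator $\bar H_n$ is consistent and C.5(a) holds in probability. We consider two choices of noise:

(a) the $\varepsilon_n$ are independent fair signs, independent of $\{\xi_n\}$;

(b) $\varepsilon_n=\xi_n$.

With $\mathscr F_n$ generated by $(\xi_k,\varepsilon_k)_{k\le n}$, every other assumption of Section 2.1, including C.7, holds in both cases.

Let $\mu=E[A_n\varepsilon_n]$, which is $0$ in case (a) and $1/2$ in case (b), and let $V_n=(Z_n+\mu)^2$. Given $\mathscr F_{n-1}$, the variable $A_n\tilde h_n$ has mean $a_n(Z_{n-1}+\mu)-(a_n-1)\mu$ and second moment at most $C(V_{n-1}+n^{1/3})$. Hence

$$E[V_n\mid\mathscr F_{n-1}]\le(1+C\gamma_n^2)V_{n-1}-\gamma_nV_{n-1}+Cn^{-13/12}.$$

When the two perturbations in such an inequality are summable, as $C\gamma_n^2$ and $Cn^{-13/12}$ are, the theorem of Robbins and Siegmund (1971) states that $V_n$ converges and $\sum\gamma_nV_{n-1}<\infty$ almost surely. So $Z_n\to-\mu$ almost surely. In case (b) this gives $Y_n\to-1/2$, and both conclusions fail.

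In case (a), rewrite the recursion as

$$Z_n=Z_{n-1}-\gamma_na_n(Z_{n-1}+\varepsilon_n'),\qquad \varepsilon_n'=\frac{A_n}{a_n}(Z_{n-1}+\varepsilon_n)-Z_{n-1}.$$

The deterministic gain $\gamma_na_n$ satisfies C.3–C.5. The new noise has conditional mean zero, and its conditional variance tends to $3/2$ almost surely because $Z_n\to0$. It satisfies C.7 because $|\varepsilon_n'|\le3n^{1/6}(1+|Z_{n-1}|)$. Theorem 2 now gives $\sqrt n\,Y_n\xrightarrow{D}N(0,3/2)$. The printed covariance is thus wrong even when the gains are independent of the noise.

## 3 CONCLUDING REMARKS

When the squared error is measured in units of the realized gain, the averaging theorem with estimated derivatives reduces to one induction and one telescoping sum. The result differs from the printed theorem of HP by two amendments, and it fails if either is removed.

On the noise, Theorem 2 is sharp: under C.1–C.6, the averages obey the central limit theorem exactly when the noise does. On the gains, we do not claim that almost sure convergence in C.5(a) is the weakest possible repair, and the results of An and Huo (2026) show that rougher gains are admissible under other hypotheses. We have not addressed HP's auxiliary bound on the unconditional mean squared error, which our proof does not need, or their extension to randomly indexed gains.
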